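# On the Universality of Fixed Point Computation in Non-Convex Domains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of finding a fixed point of a piecewise linear map, given by a circuit, on a fixed polyhedron all of whose continuous self-maps have fixed points. On a cube, this is the classical problem behind the class PPAD. We prove that **every** problem in TFNP reduces in polynomial time to the fixed point problem of some such polyhedron in $\mathbb R^{33}$. The polyhedron depends on the problem, but not on the instance. The reduction produces continuous self-maps with exponentially large Lipschitz constants, and it only needs an approximate fixed point of constant accuracy.

Fixed point problems therefore characterize TFNP. In particular, there is a single domain on which finding a fixed point is hard for PPA, PPP and PLS at once.

**Keywords:** Fixed point property, Non-convex domain, TFNP, Nielsen theory

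## 1. INTRODUCTION

A space has the *fixed point property* if every continuous map from the space to itself has a fixed point. Brouwer's theorem says that cubes have this property, and the cost of finding the point it promises is well understood. Following Hirsch, Papadimitriou and Vavasis [17], Chen and Deng [5] proved that $\Theta(n^{d-1})$ evaluations are necessary and sufficient on a grid of side $n$ in fixed dimension $d\ge2$. When the map is given by a circuit, the problem is PPAD-complete [25], already in the plane [6].

Many non-convex polyhedra have the fixed point property too. Chen and Deng observed that their boundary condition extends to non-convex domains, and proposed such domains for further study. We ask how hard it can be to find a fixed point whose existence is guaranteed by the shape of the domain alone.

Each such problem lies in TFNP, the class of NP search problems that always have a solution [24]. Earlier work suggests that it should lie near PPAD. The hairy ball theorem gives a PPAD-complete problem [13]. Asking for an equilibrium of positive index leads to PPADS [20]. Sperner's lemma on non-orientable manifolds and Tucker's lemma lead to PPA [15, 8, 2], and theorems with a symmetry of prime order $p$ lead to PPA-$p$ [11]. In all these cases, a solution exists because of a count, taken in the integers or modulo a prime.

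We show that no proper subclass of TFNP that is closed under reductions contains the fixed point problems of all domains. For every problem in TFNP we construct one polyhedron with the fixed point property, and reduce the problem to finding fixed points there. This includes the classes of Goldberg and Papadimitriou [14] and of Thapen [28], which use strong proof systems to subsume the standard subclasses. The closest earlier statement known to us is Pudlák's theorem [26] that every TFNP problem reduces to the Herbrand consistency problem of some first-order sentence. Here a polyhedron of bounded dimension takes the place of the sentence.

The proof has three parts. First, we encode the search problem in a group with a distinguished element. The element is nontrivial because every instance has a solution. Yet each instance yields an efficiently computable contraction of the corresponding loop, which is interrupted only at solutions. The group follows the modular machine version of the Novikov–Boone construction, due to Aanderaa and Cohen [1].

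Second, we build a space on which a certain map has two fixed points of opposite index, kept from cancelling by that loop. The main difficulty is that *all* self-maps must have fixed points, although we know almost nothing about the endomorphisms of the group. We overcome it by attaching three cells. They force any self-map of Lefschetz number zero to act on the fundamental group as one prescribed involution. This step combines the classical proof of the fixed point property of $\mathbb{CP}^2$ with the idea, used by Costoya and Viruel [7], of rigidifying a space by encoding a graph in it.

Third, we use the interrupted contraction to cancel the two fixed points. The result is a continuous self-map, so it still has fixed points, but they can occur only at the interruptions. The view of cancellation as an extension problem is that of Fadell and Husseini [10].

Section 2 gives the definitions and the main theorem. Sections 3, 4 and 5 carry out the three parts. Section 6 discusses the scope of the result.

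## 2. DEFINITIONS

A *domain* is a finite union of simplices with rational vertices in $\mathbb R^d$. A map is *PL* if it is continuous and is affine, with rational coefficients, on each simplex of some rational triangulation.

**Definition 1.** *A total search problem $R$ consists of a polynomial $\ell$ and a polynomial-time predicate $R(I,J)$ such that every binary string $I$ has a solution, that is, a string $J\in\{0,1\}^{\ell(|I|)}$ with $R(I,J)$. These problems form TFNP. A reduction is a pair of polynomial-time algorithms, one translating instances and one translating solutions back.*

**Definition 2.** *Fix a domain $D\subset\mathbb R^d$ and a cube $C\supset D$ with integer vertices. An instance of $\mathbf{FIX}_D$ is a positive integer $n$, in binary, and a Boolean circuit that assigns a rational vector to each point of $C\cap n^{-1}\mathbb Z^d$. Affine interpolation on the standard triangulation of this grid gives a continuous map $\mathcal F:C\to\mathbb R^d$. A solution is a rational point $y\in D$ such that $\mathcal F(y)=y$ or $\mathcal F(y)\notin D$.*

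If $D$ has the fixed point property, then $\mathbf{FIX}_D$ is in TFNP. Indeed, some real point satisfies one of the two conditions. Within a simplex of the grid, the conditions are a Boolean combination of boundedly many linear inequalities of polynomial size. So some rational point of polynomial size satisfies them too.

Our main result is the converse.

**THEOREM 1.** *For every total search problem $R$ there are a domain $D\subset\mathbb R^{33}$ with the fixed point property, a constant $\epsilon>0$, and two polynomial-time algorithms as follows. The first turns an instance $I$ of $R$ into an instance $\mathcal F$ of $\mathbf{FIX}_D$ with $\mathcal F(D)\subset D$. The second, given $I$ and any rational $y\in D$ with $|\mathcal F(y)-y|_\infty\le\epsilon$, outputs a solution of $I$.*

**COROLLARY 1.** *TFNP is the closure under reductions of the problems $\mathbf{FIX}_D$, where $D\subset\mathbb R^{33}$ has the fixed point property. It has a complete problem if and only if one of these problems is hard for all the others.*

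**COROLLARY 2.** *There is a domain $D\subset\mathbb R^{33}$ with the fixed point property such that $\mathbf{FIX}_D$ is hard for PPA, PPP, PLS and integer factoring. If ZFC is consistent, there is one such domain that is hard for every problem whose totality is provable in ZFC.*

PROOF. Corollary 1 is immediate. For the first claim of Corollary 2, apply Theorem 1 to the disjoint union of factoring and complete problems for the three classes.

For the second, consider the problem whose instances consist of a clocked predicate, a ZFC proof of its totality, an instance $I$, and padding as long as the running time. Its solutions are those of $I$, and malformed instances accept any answer. Totality is a $\Pi_1$ sentence, so if ZFC is consistent, this problem is total. Apply Theorem 1 to it. □

We now list the published results that we need beyond basic algebraic topology. All complexes are connected CW complexes. A complex is *aspherical* if its universal cover is contractible, and *acyclic* if it has the integral homology of a point.

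- $(\mathbf T_1)$ Gluing aspherical complexes along aspherical complexes, by mapping cylinders of $\pi_1$-injective maps, gives an aspherical complex. Its fundamental group is the corresponding amalgam or HNN extension, and the groups of the pieces inject [27]. The group of a finite aspherical complex is torsion-free [4].
- $(\mathbf T_2)$ There is a finite, acyclic, aspherical 2-complex $H$ with nontrivial fundamental group, namely the presentation complex of Higman's group [9].
- $(\mathbf T_3)$ Let $P_0\subset P$ be finite connected simplicial complexes. There are finite aspherical complexes $T_0\subset T$ of dimension at most $\max(3,\dim P)$, with $\pi_1T_0\to\pi_1T$ injective, and maps $T_0\to P_0$ and $T\to P$ that induce isomorphisms on integral homology. This is the finite relative Kan–Thurston theorem [21, Theorem A]; see also [23].
- $(\mathbf T_4)$ The fixed set of a finite-dimensional contractible $\mathbb Z/2$-CW complex is connected. This is part of Smith's theorem [4, Chapter VII].
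- $(\mathbf T_5)$ For a wedge $Z$ of 8-spheres, the Whitehead product identifies $\pi_{15}(Z)\otimes\mathbb Q$ with the symmetric square of $\pi_8(Z)\otimes\mathbb Q$ [16].

We also use Nielsen theory [12, 19]. Let $f$ be a self-map of a finite complex $X$ with universal cover $\tilde X$ and deck group $\Pi$. If $\tilde f$ is one lift of $f$, the lifts are the maps $h\tilde f$ with $h\in\Pi$. The *class* of $\tilde f$ consists of the lifts $h\tilde fh^{-1}$. Every class has an integer *index*.

- $(\mathbf N_1)$ Suppose $f$ is cellular, and choose a lift $\tilde\Delta$ of each cell $\Delta$. The index of a class is the sum, over all cells $\Delta$ and all lifts $\tilde f$ in the class, of $(-1)^{\dim\Delta}$ times the coefficient of $\tilde\Delta$ in $\tilde f_*\tilde\Delta$. The indices add up to the Lefschetz number $L(f)$.
- $(\mathbf N_2)$ Indices are preserved by homotopy, and by transporting $f$ along a homotopy equivalence.
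- $(\mathbf N_3)$ On a polyhedron, the index of the class of $\tilde f$ is the fixed point index of $f$ at the projection of the fixed set of $\tilde f$. So a nonzero index forces a fixed point.
- $(\mathbf N_4)$ On a compact connected PL manifold of dimension at least 3, possibly with boundary, $f$ is homotopic to a map with one fixed point for each class of nonzero index, and no others. This is Wecken's theorem [18].

From now on we fix a total search problem $R$. Constants may depend on $R$, but not on the instance.

## 3. A GROUP FOR A SEARCH PROBLEM

In this section we turn $R$ into a system of affine rules, and the rules into a group with a nontrivial element $g$. We then show that each instance gives an interrupted contraction of $g$.

### 3.1 Configurations and Rules

Take a deterministic one-tape Turing machine with alphabet $\{0,\dots,m-1\}$. The symbol 0 is the blank, and two other symbols stand for bits. Every step moves the head.

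Started in state $q_0$, the machine takes as $I$ the longest string of bits that begins under the head and extends to the right. It fences $I$ with two markers, and overwrites whatever it meets when it moves a marker outward. So the rest of the initial tape has no influence. It tests the strings of length $\ell(|I|)$ in order. If it finds a solution, it halts in a state other than $q_1$. If it finds none, it erases the fenced region and the markers, and halts in state $q_1$.

We arrange that before each test, and after the last, the machine is in a *checkpoint* configuration, computable in polynomial time from $I$ and the number of tests done. The initial phase, each test and the final phase take polynomial time.

A *configuration* is a pair $(q,v)$, where $q$ is a state and $v\in\mathbb Z^2$. If $v\ge0$, then $v_1$ encodes in base $m$ the tape to the left of the head, and $v_2$ encodes the rest. The digits nearest the head are the least significant. Suppose that in state $q$, reading $b$, the machine writes $b'$ and enters $q'$. For each digit $a$, we include the first of the following *machine rules* if the head moves right, and the second if it moves left:

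$$\begin{aligned}(q,(a+mk_1,\ b+mk_2))&\to(q',(b'+ma+m^2k_1,\ k_2)),\\ (q,(a+mk_1,\ b+mk_2))&\to(q',(k_1,\ a+mb'+m^2k_2)).\end{aligned}$$

Here $(k_1,k_2)$ ranges over $\mathbb Z^2$. We add the *loading rule* $(q_0,(0,k))\to(q_0,(0,k+1))$, with $k\in\mathbb Z$. So there are finitely many rules, each of the form

$$\rho:\quad(q,\ v+Mk)\to(q',\ v'+M'k),\qquad k\in\mathbb Z^j,\tag{1}$$

where $j\in\{1,2\}$ and $M,M'$ are injective integer matrices. Each value of $k$ gives one *step* of $\rho$.

Put $c_{\rm start}=(q_0,(0,0))$ and $c_{\rm end}=(q_1,(0,0))$. Let $\mathcal H$ be the set of configurations from which zero or more machine steps lead to $c_{\rm end}$.

**LEMMA 1.** *The rules have the following properties.*

$(\mathbf A_1)$ *$c_{\rm start}\notin\mathcal H$. Every step has both ends in $\mathcal H$ or neither. No step leaves $c_{\rm end}$, and exactly one leaves each other member of $\mathcal H$.*

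$(\mathbf A_2)$ *For each instance $I$ there is a sequence of configurations from $c_{\rm start}$ to $c_{\rm end}$ whose length, in binary, and whose $i$th term $c_i$ are computable in polynomial time. Given $I$ and $i$, we can in polynomial time certify that $c_i=c_{i+1}$, or exhibit a step $c_i\to c_{i+1}$, or output a solution of $I$.*

PROOF. No configuration $(q_0,(0,k))$ is in $\mathcal H$. For $k\ge0$ this is the totality of $R$. For $k<0$ it holds because machine steps keep a negative coordinate negative. Hence loading steps do not meet $\mathcal H$. The rest of $(\mathbf A_1)$ follows because the machine is deterministic and halts in $q_1$.

For $(\mathbf A_2)$, apply the loading rule until $k$ is the code of $I$. Then list the initial phase, the tests and the final phase, padding each to the same polynomial length by repeating a configuration. When the tested string is a solution, stay at the current checkpoint and then jump to the next one. Each block is computable without knowing the earlier ones, and jumps occur only at solutions. □

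### 3.2 The Group

Let $\Gamma_0$ be the free product of $\mathbb Z^2$ and the free group on the states. We write $x^v$ for $v\in\mathbb Z^2$, and put

$$w(q,v)=x^v\,q\,(x^v)^{-1}.$$

The elements $w(c)$ form a free basis of the kernel $W$ of $\Gamma_0\to\mathbb Z^2$.

For a rule (1), map $\mathbb Z^j*\mathbb Z$ to $\Gamma_0$ by sending $k\in\mathbb Z^j$ to $x^{Mk}$ and the last generator to $w(q,v)$. The standard basis of the kernel of $\mathbb Z^j*\mathbb Z\to\mathbb Z^j$ goes to the distinct basis elements $w(q,v+Mk)$. As $M$ is injective, the map is injective, and its image meets $W$ in the subgroup generated by these elements. The same holds with $q',v',M'$.

We can therefore form the HNN extension $\Gamma_1$ of $\Gamma_0$ with one stable letter $\rho$ for each rule, and relations

$$\rho^{-1}x^{Mk}\rho=x^{M'k},\qquad \rho^{-1}w(q,v)\rho=w(q',v').\tag{2}$$

They imply $\rho^{-1}w(c)\rho=w(c')$ for every step $c\to c'$ of $\rho$. Let $\Lambda\le\Gamma_1$ be generated by $w(c_{\rm end})$ and the letters $\rho$. Let $\Gamma$ be the HNN extension of $\Gamma_1$ by a letter $\kappa$ that commutes with $\Lambda$. Put

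$$z(c)=\kappa\,w(c)\,\kappa^{-1}w(c)^{-1},\qquad g=z(c_{\rm start}).$$

**LEMMA 2.** *The element $g$ has infinite order, and $\Gamma$ is the fundamental group of a finite aspherical 3-complex $Y$.*

PROOF. Let $W_0$ be generated by the $w(c)$ with $c\in\mathcal H$. Two subgroups generated by subsets of a free basis intersect in the subgroup generated by the common elements. So by $(\mathbf A_1)$, each $\rho$ carries the intersection of $W_0$ with its first associated subgroup onto the intersection with the second.

Form the HNN extension of $W_0$ along these restrictions. Its reduced words remain reduced in $\Gamma_1$. By Britton's lemma [22], it embeds in $\Gamma_1$ and meets $\Gamma_0$ exactly in $W_0$.

This extension has one relation $w(c)=\rho\,w(c')\rho^{-1}$ for each $c\in\mathcal H\setminus\{c_{\rm end}\}$, where $c'$ is one step closer to $c_{\rm end}$. Eliminating these generators shows that the extension equals $\Lambda$, and is free on $w(c_{\rm end})$ and the letters $\rho$. Since $w(c_{\rm start})\notin W_0$, we have $w(c_{\rm start})\notin\Lambda$. Hence all positive powers of $g$ are reduced words in $\Gamma$, and are nontrivial.

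To build $Y$, start with the wedge of the torus $\mathbb R^2/\mathbb Z^2$ and one circle for each state. For each rule attach $(\mathbb R^j/\mathbb Z^j\vee S^1)\times[0,1]$ according to (2), using the linear maps $M$ and $M'$ on the two end tori. Finally attach a cylinder over a finite wedge of circles, mapping both ends to the free generators of $\Lambda$. Now apply $(\mathbf T_1)$. □

### 3.3 An Interrupted Contraction

**Definition 3.** *Consider a family of maps from boxes to $\mathbb R^d$, indexed by an instance $I$ and further data of polynomial length. It is effective if the maps have Lipschitz constant $2^{{\rm poly}(|I|)}$ and can be evaluated exactly at rational points in polynomial time.*

**LEMMA 3.** *Let $O\subset\mathbb R^d$ be open, and let $\iota:Y\to O$ be a continuous map sending the base point to a rational point $*$. There are a compact set $E\subset O$ and a PL loop $\gamma$ representing $\iota_*g$ with the following property. For each instance $I$ there are a polynomial-time computable number $N$ and effective loops $\gamma_0,\dots,\gamma_N$ in $E$, based at $*$, where $\gamma_0=\gamma$ and $\gamma_N$ is constant. A polynomial-time test declares some indices $i<N$ broken. From a broken index we can compute a solution of $I$ in polynomial time. For the other indices there are effective based homotopies in $E$ from $\gamma_i$ to $\gamma_{i+1}$.*

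PROOF. Restricting $\iota$ to the torus and to the cylinders over tori gives periodic maps

$$\chi:\mathbb R^2\to O,\qquad \chi_\rho:\mathbb R^j\times[0,1]\to O,$$

where $\chi_\rho$ is a homotopy from $\chi\circ M$ to $\chi\circ M'$. Since $O$ is open, a small deformation makes them PL: first deform $\chi$, keeping $\chi(0)=*$, and then each $\chi_\rho$. Represent $x^v$ by the loop $\tau\mapsto\chi(\tau v)$, and $\rho$ by the loop $\chi_\rho(0,\cdot)$. Represent $\kappa$ and the states by fixed PL loops.

The following relations then have effective fillings.

- The relation $x^vx^{v'}=x^{v+v'}$ is filled by $\chi$ on the affine triangle with vertices $0,v,v+v'$.
- The relation $\rho^{-1}x^{Mk}\rho=x^{M'k}$ is filled by $(\tau,t)\mapsto\chi_\rho(\tau k,t)$.
- The finitely many relations $\rho^{-1}w(q,v)\rho=w(q',v')$ of (2), $\kappa\rho=\rho\kappa$, and $z(c_{\rm end})=1$ have fixed PL fillings.

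Let $E$ be the union of the images of all these loops and maps. It is compact by periodicity.

For a step $c\to c'$ of $\rho$, we have $w(c)=x^{Mk}w(q,v)(x^{Mk})^{-1}$, and similarly for $w(c')$. So $\rho^{-1}z(c)\rho=z(c')$ follows from a bounded number of the listed relations and free cancellations, in a pattern that does not depend on $k$. This gives an effective free homotopy in $E$ from the loop $z(c)$ to the loop $z(c')$.

Take the sequence of $(\mathbf A_2)$ and put $z_i=z(c_i)$. Declare $i$ broken if there is a jump at $i$. For every other $i$ we have a free homotopy $z_{i,t}$ from $z_i$ to $z_{i+1}$. Append one more term, the constant loop, which we reach by the filling of $z(c_{\rm end})$.

It remains to fix the base point. Let $b$ be the path with $b(i+t)=z_{i,t}(0)$ for unbroken $i$, and $b(i+t)=*$ for broken $i$, where $0\le t\le1$. Put $b_u(\tau)=b(u\tau)$ for $0\le\tau\le1$, and write a bar for reversal. Define

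$$\gamma_i=b_i\cdot z_i\cdot\bar b_i,$$

with each factor occupying a third of the interval. For unbroken $i$, use the homotopy $b_{i+t}\cdot z_{i,t}\cdot\bar b_{i+t}$. The last loop runs out along $b$ and back, so one further homotopy retracts it to the constant loop.

Evaluating $b$ at a point needs only two consecutive configurations. Hence all these maps are effective. The loop $\gamma_0$ does not depend on $I$. □

## 4. A DOMAIN WITH THE FIXED POINT PROPERTY

In this section we first embed $Y$ in an aspherical complex with a suitable involution. We then attach three cells and determine all self-maps of Lefschetz number zero.

### 4.1 An Aspherical Complex with an Involution

**LEMMA 4.** *There is a finite aspherical complex $K\supset Y$ of dimension at most 7, with the rational homology of a point, and a cellular involution $\theta$ of $K$ fixing the base point, with the following properties. Write $\Pi=\pi_1K$, let $s\in\Pi$ be the image of $g$, and let $\tilde\theta$ be the lift that fixes the base point of $\tilde K$.*

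$(\mathbf B_1)$ *The lifts $\tilde\theta$ and $s\tilde\theta$ lie in different classes. The class of $s\tilde\theta$ has index 1, and all other classes have index 0.*

$(\mathbf B_2)$ *$\Pi$ has a finite generating set $S$ with $S\cap S^{-1}=\emptyset$, which $\theta$ permutes without fixed elements.*

PROOF. To *identify* two loops in two complexes, we take the wedge of the complexes and attach a 2-cell that equates the loops. Up to homotopy this inserts a cylinder. So $(\mathbf T_1)$ applies when both loops have infinite order.

Start with a wedge of two circles $r$ and $s$. Take two copies of $H$, and the same nontrivial loop in each. Identify one loop with $rs$ and the other with $rs^{-1}$. The result $K_0$ is an aspherical 2-complex with $H_1(K_0)=\mathbb Z/2$ and $H_2(K_0)=0$. Let $\theta$ fix the circle $r$, reflect the circle $s$, and exchange the two copies of $H$ together with their connecting cells.

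Identify the loop $s$ of $K_0$ with the loop $g$ of $Y$. By Lemma 2, the result $K_1$ is an aspherical 3-complex.

Next we embed $K_1$ in an acyclic aspherical complex. That this is possible is due to Baumslag, Dyer and Heller [3]; we include the argument to bound the dimension. Apply $(\mathbf T_3)$ to a simplicial 3-complex homotopy equivalent to $K_1$, lying inside its cone. We get $T_0\subset T$, with $T$ acyclic of dimension at most 4, and a homology equivalence $T_0\to K_1$. Let $K_2$ be the double mapping cylinder of cellular approximations to

$$K_1\times T\longleftarrow T_0\longrightarrow T.$$

The left arrow is the homology equivalence paired with the inclusion, and the right arrow is the inclusion. Both are $\pi_1$-injective, so $K_2$ is aspherical. The left arrow is a homology equivalence, so $K_2$ is acyclic. It has dimension at most 7 and contains $K_1$ as a $\pi_1$-injective subcomplex.

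Let $K$ be two copies of $K_2$, glued along $K_0$ by means of $\theta$. It is aspherical, and by the Mayer–Vietoris sequence it has the rational homology of a point. Exchanging the copies extends $\theta$ to $K$. The fixed set of $\theta$ has two components: the circle $r$, and the midpoint $o$ of the circle $s$.

The lift $s\tilde\theta$ reverses the edge above $s$ that starts at the base point, so it fixes a point above $o$. If it were conjugate to $\tilde\theta$, the fixed set of $\tilde\theta$ would contain points above both components. But that set is connected, by $(\mathbf T_4)$ applied after subdividing $s$ at $o$. So the classes differ.

Only three cells are preserved by $\theta$. In $(\mathbf N_1)$, the base point and the edge $r$ contribute $1-1=0$ to the class of $\tilde\theta$. The edge $s$ contributes 1 to the class of $s\tilde\theta$. This proves $(\mathbf B_1)$.

Finally, $\pi_1K_0$ is a proper subgroup of $\pi_1K_2$, since their abelianizations differ. So $\pi_1K_2$ is generated by finitely many elements outside $\pi_1K_0$. Discard repetitions and inverses among them, and add their images under $\theta$. The two copies of $\pi_1K_2$ meet only in $\pi_1K_0$, and $\Pi$ is torsion-free. This gives $(\mathbf B_2)$. □

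### 4.2 Three More Cells

By $(\mathbf B_2)$ we have $|S|\ge2$, and we can choose an injective function $\omega:S\to\mathbb Z\setminus\{0\}$ with $\omega(\theta a)=-\omega(a)$.

**Definition 4.** *Let $e\in\pi_8(K\vee S^8)$ be the class of the sphere. The complex $X$ is obtained from $K\vee S^8$ by attaching two 16-cells $A$ and $B$, respectively along the Whitehead products*

$$[e,e]\qquad\text{and}\qquad\sum_{a\in S}\omega(a)\,[e,ae].$$

The fundamental group of $X$ is $\Pi$. Since $\tilde K$ is contractible, the 15-skeleton of $\tilde X$ is homotopy equivalent to a wedge of 8-spheres $e_h=he$, for $h\in\Pi$. By $(\mathbf T_5)$, its rational $\pi_{15}$ is the space of quadratic forms in the variables $e_h$. The translates $hA$ and $hB$ are attached along the forms

$$e_h^2\qquad\text{and}\qquad Q_h=\sum_{a\in S}\omega(a)\,e_he_{ha}.$$

Since $S\cap S^{-1}=\emptyset$, the monomials $e_he_{ha}$ are not squares, and they are distinct for distinct pairs $(h,a)$. So all these forms are linearly independent. Let $V$ be their span.

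The cellular 16-chains of $\tilde X$ form the relative homotopy group of $\tilde X$ modulo its 15-skeleton. The boundary map of this pair embeds them in $V$, and commutes with every cellular map. Hence a cellular self-map of $\tilde X$ preserves $V$, and its action on $V$ determines its action on the 16-chains.

**LEMMA 5.** *Let $f:X\to X$ be cellular with $L(f)=0$. Then $f$ has a lift $\tilde f$ such that $\tilde fh=\theta(h)\tilde f$ for all $h\in\Pi$, and*

$$\tilde f_*e=-e,\qquad\tilde f_*A=A,\qquad\tilde f_*B=-B.\tag{3}$$

PROOF. As $K$ is the 7-skeleton, $f$ maps $K$ to itself. Its Lefschetz number there is 1, because $K$ has the rational homology of a point. Choose a lift $\tilde f$, and define the endomorphism $\varphi$ of $\Pi$ by $\tilde fh=\varphi(h)\tilde f$. Let $u=\tilde f_*e_1$. This is an integer combination of the $e_h$, with finite support $\Sigma\subset\Pi$.

We first show that $|\Sigma|\le1$. Suppose otherwise. Expand $u^2\in V$ in the basis above, and let $\Sigma'$ be the set of $h$ for which $Q_h$ occurs. Comparing the monomials that are not squares gives two facts:

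- if $h\in\Sigma'$ and $a\in S$, then $h$ and $ha$ lie in $\Sigma$;
- of any two distinct elements of $\Sigma$, at least one lies in $\Sigma'$.

So $\Sigma\setminus\Sigma'$ has at most one element. Fix $a\in S$, start anywhere in $\Sigma$, and multiply repeatedly by $a$ on the right. Since $a$ has infinite order, we must reach an element $h_0\in\Sigma\setminus\Sigma'$. It follows that

$$\Sigma=\{h_0,\ h_0a^{-1},\ \dots,\ h_0a^{-k}\},\qquad k=|\Sigma|-1\ge1.$$

This holds for every $a\in S$, with the same $h_0$. Therefore any two elements of $S$ are positive powers of each other. In a torsion-free group they are then equal, contradicting $|S|\ge2$.

If $u=0$, then $\tilde f$ acts as zero on all chains of dimensions 8 and 16, and $L(f)=1$. So $u\neq0$. After changing the lift, we have $u=\mu e_1$ for a nonzero integer $\mu$. Then $e_1^2$ maps to $\mu^2e_1^2$, and $Q_1$ maps to

$$\mu^2\sum_{a\in S}\omega(a)\,e_1e_{\varphi(a)}\ \in V.$$

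Every monomial here contains $e_1$. For $h\ne1$, the form $Q_h$ has a monomial that does not, since $|S|\ge2$. Hence

$$\sum_{a\in S}\omega(a)\,e_1e_{\varphi(a)}=\nu e_1^2+\sigma Q_1$$

for some rational $\nu$ and $\sigma$.

If $\sigma\ne0$, then $S\subset\varphi(S)$. Thus $\varphi$ permutes $S$, $\nu=0$, and $\omega(a)=\sigma\,\omega(\varphi a)$ for all $a$. Comparing the largest absolute values gives $\sigma=\pm1$. So in every case $\sigma\in\{0,1,-1\}$. Adding the traces on $K$, on the sphere, on $A$ and on $B$, we get

$$L(f)=1+\mu+\mu^2+\sigma\mu^2.$$

This is positive if $\sigma\ge0$. Therefore $\sigma=-1$ and $\mu=-1$, which gives (3). Also $\omega(\varphi a)=-\omega(a)=\omega(\theta a)$. As $\omega$ is injective and $S$ generates $\Pi$, we have $\varphi=\theta$. □

**THEOREM 2.** *There is a domain $D\subset\mathbb R^{33}$, which is a compact 33-dimensional PL manifold homotopy equivalent to $X$, with the following properties.*

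$(\mathbf C_1)$ *$D$ has the fixed point property.*

$(\mathbf C_2)$ *Some self-map of $D$ has a lift $\tilde f$ such that the classes of $\tilde f$ and $s\tilde f$ have indices $-1$ and $1$, and all other classes have index 0.*

PROOF. Let $f$ be a self-map of $X$, which we may take to be cellular. If $L(f)\ne0$, then some class has nonzero index.

If $L(f)=0$, take the lift of Lemma 5. Its restriction to $\tilde K$ and the map $\tilde\theta$ are both equivariant with respect to $\theta$. Since $\tilde K$ is contractible and $\Pi$ acts freely, they are equivariantly homotopic. By $(\mathbf B_1)$, the lifts $\tilde f$ and $s\tilde f$ lie in different classes, and the cells of $K$ contribute 1 to the class of $s\tilde f$ and 0 to all others. By (3), the three remaining cells contribute $-1+1-1=-1$ to the class of $\tilde f$ and 0 to all others. So $f$ has the indices described in $(\mathbf C_2)$.

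Such a map exists. Use $\theta$ on $K$ and a based map of degree $-1$ on $S^8$. By bilinearity of the Whitehead product, this fixes the attaching class of $A$ and negates that of $B$. So it extends to $X$, with $\mu=\sigma=-1$.

Now $X$ is homotopy equivalent to a finite simplicial complex of dimension 16. Place its vertices at rational points in general position in $\mathbb R^{33}$, which embeds it. Let $D$ be a regular neighborhood with rational vertices. Both properties follow from $(\mathbf N_2)$ and $(\mathbf N_3)$. □

## 5. THE REDUCTION

In this section we prove Theorem 1. Let $d=33$, and let $\Omega$ be the interior of $D$. We first describe the obstruction to cancelling the two fixed points of $(\mathbf C_2)$. We then remove it everywhere except at the broken indices of Lemma 3.

### 5.1 The Obstruction

By $(\mathbf N_4)$, we may assume that the map $f$ of $(\mathbf C_2)$ has exactly two fixed points $p$ and $p'$. We may also assume that $f(D)\subset\Omega$. To arrange this, transport $f$ to the smaller copy of $D$ obtained by removing a collar of the boundary, and precompose with the retraction onto that copy. Let $\tilde p$ and $\tilde p'$ be points above $p$ and $p'$ that are fixed by $\tilde f$ and $s\tilde f$ respectively.

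After a rational translation and scaling of $D$, we have $[-2,2]^d\subset\Omega$, and $p$ is interior to $U=[-1,1]^d$. Let $\tilde U$ be the sheet above $U$ that contains $\tilde p$. Choose a path in $\tilde\Omega$ from $\tilde p'$ to the interior of $\tilde U$ that avoids the points above $p$. Push $p'$ along its projection by an isotopy with compact support in $\Omega\setminus\{p\}$, and conjugate $f$ by the resulting homeomorphism. Now both $\tilde p$ and $\tilde p'$ are interior to $\tilde U$.

Put $O=\Omega\setminus\{0\}$, and choose a rational base point $*\in O$ and a lift of it. This identifies $\pi_1(O,*)$ with $\Pi$. For $y\in U$, define

$$\psi_y(v)=v+\lambda(v)\,y,\qquad\lambda(v)=\max(0,\ 1-|v|_\infty/2).$$

The second summand is a contraction in $v$. So $\psi_y$ is a homeomorphism, and its inverse depends continuously on $y$. It is the identity outside $[-2,2]^d$, preserves $\Omega$, and sends 0 to $y$. Thus a map $G$ fixes $y\in U$ exactly when $\psi_y^{-1}(G(y))=0$. Put $\phi(y)=\psi_y^{-1}(f(y))$ for $y\in U$.

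**LEMMA 6.** *There is a class $\alpha\in\pi_{d-1}(O,*)$, trivial in $\pi_{d-1}(\Omega,*)$, such that $\phi|_{\partial U}$ is freely homotopic in $O$ to $s\alpha-\alpha$.*

PROOF. We have

$$f(y)-y=\phi(y)+\big(\lambda(\phi(y))-1\big)\,y,$$

and the last term has norm at most $|\phi(y)|_\infty/2$. So the local degrees of $\phi$ at its zeros $p,p'$ equal those of $f(y)-y$. They are $1$ and $-1$ in some order.

Let $\tilde O$ be the preimage of $O$ in $\tilde\Omega$. Both spaces are simply connected. By excision and the relative Hurewicz theorem,

$$\pi_d(\Omega,O)\cong H_d(\tilde\Omega,\tilde O)$$

is the free abelian group on the points above 0, and $\Pi$ acts by permuting these points.

Lift $\psi_y$ so that it preserves each sheet above $[-2,2]^d$. With $\tilde f$, this gives a lift of $\phi$ defined on $\tilde U$. It sends $\tilde p$ to the center $\tilde0$ of $\tilde U$. Since $\tilde f(\tilde p')=s^{-1}\tilde p'$, it sends $\tilde p'$ to $s^{-1}\tilde0$. Its relative class is therefore

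$$\pm\big([\tilde0]-[s^{-1}\tilde0]\big)=s\xi-\xi,\qquad\text{where }\ \xi=\pm[s^{-1}\tilde0].$$

Take $\alpha=\partial\xi$. □

### 5.2 Construction of the Instance

Represent $\alpha$ by a PL map $\alpha_0:[-1,1]^{d-1}\to O$ equal to $*$ on the boundary. Choose a PL homotopy $\alpha_t$ in $\Omega$, relative to the boundary, from $\alpha_0$ to the constant map $\alpha_1$.

By general position, the map $Y\subset X\to\Omega$ can be deformed to a based map $\iota:Y\to O$ with $\iota_*g=s$. Apply Lemma 3 to it. Choose a rational $0<\delta<1$ such that $E$ and the image of $\alpha_0$ avoid $[-2\delta,2\delta]^d$, and put $U_0=[-\delta,\delta]^d$. None of these choices depends on the instance.

Given $I$, we construct $\mathcal F$ in four steps.

$(\mathbf E_1)$ *A map on a box.* Let $\eta$ be a path starting at $*$, and let $\zeta$ be a map on $[-1,1]^{d-1}$ equal to $\eta(1)$ on the boundary. Define a map on $[-2,2]^{d-1}$ by

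$$(\eta\star\zeta)(v)=\begin{cases}\zeta(v)&|v|_\infty\le1,\\ \eta(2-|v|_\infty)&|v|_\infty\ge1.\end{cases}$$

For loops, this is the usual action of $\pi_1$ on $\pi_{d-1}$.

We define $\Phi:[-2,2]^{d-1}\times[0,N]\to\Omega$ so that its slice at height $i$ is $\gamma_i\star\alpha_0$. If $i$ is not broken, we fill the slab between heights $i$ and $i+1$ using the homotopy from $\gamma_i$ to $\gamma_{i+1}$, keeping $\alpha_0$ fixed.

If $i$ is broken, we divide the slab into four quarters. In the first we use $\gamma_i\star\alpha_t$. In the second we use the shortened path $\tau\mapsto\gamma_i((1-t)\tau)$, with $\zeta$ constant at its endpoint. This ends at the constant map $*$. The last two quarters perform the same moves in reverse, with $\gamma_{i+1}$ in place of $\gamma_i$.

The map $\Phi$ is continuous and effective. Its image lies in a compact subset of $\Omega$ that does not depend on $I$. On unbroken slabs, it avoids $[-2\delta,2\delta]^d$.

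$(\mathbf E_2)$ *Placing the box.* The map $\Phi$ equals $*$ on the sides of the box, $\gamma\star\alpha_0$ on the bottom, and $\gamma_N\star\alpha_0$ on the top, where $\gamma_N$ is constant. Identify the box affinely with $U_0$. The boundary map $\beta=\Phi|_{\partial U_0}$ is then PL and independent of $I$. It represents $\pm(s\alpha-\alpha)$, and we orient the identification so that the sign is positive. At every point $y\in U_0$ in an unbroken slab, we have $|\Phi(y)-y|_\infty>\delta$.

$(\mathbf E_3)$ *The rest of the domain.* On $\partial U_0$, the maps $y\mapsto\psi_{ty}^{-1}(\beta(y))$ for $0\le t\le1$ form a homotopy in $O$, because $\beta(y)\ne ty$. By Lemma 6, the last of these maps lies in the same free homotopy class as $\phi|_{\partial U}$. So there is a continuous map

$$\phi':U\setminus\operatorname{int}U_0\to O$$

that equals $\phi$ on $\partial U$ and $\psi_y^{-1}(\beta(y))$ on $\partial U_0$.

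Define $G_0(y)=\psi_y(\phi'(y))$ on this shell, and $G_0=f$ on $D\setminus U$. Then $G_0$ maps the compact set $D\setminus\operatorname{int}U_0$ continuously into $\Omega$. It equals $\beta$ on $\partial U_0$ and has no fixed point.

Extend $G_0$ continuously to a map $C\setminus\operatorname{int}U_0\to\mathbb R^d$. Replace it by a PL approximation that still equals $\beta$ on $\partial U_0$. By compactness, a close enough approximation keeps the properties above. This is a finite object independent of $I$, and it is built into the reduction.

$(\mathbf E_4)$ *Sampling.* Let $G$ equal $\Phi$ on $U_0$ and $G_0$ elsewhere. It is effective. There is a rational $\epsilon>0$, independent of $I$, such that:

- the closed $\epsilon$-neighborhood of $G(D)$ lies in $D$;
- $|G(y)-y|_\infty>2\epsilon$ for every $y\in D$ outside the broken slabs.

Choose $n=2^{{\rm poly}(|I|)}$ so that $\epsilon n$ exceeds the Lipschitz constant of $G$. Output $n$ and a circuit that evaluates $G$ on $C\cap n^{-1}\mathbb Z^d$.

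PROOF OF THEOREM 1. By Theorem 2, $D$ has the fixed point property. The circuit above can be written down in polynomial time, and its interpolation $\mathcal F$ is within $\epsilon$ of $G$ everywhere. Hence $\mathcal F(D)\subset D$.

Suppose $y\in D$ and $|\mathcal F(y)-y|_\infty\le\epsilon$. Then $|G(y)-y|_\infty\le2\epsilon$, so $y$ lies in a broken slab. At most two slabs contain $y$, and we can read their indices from its last coordinate. By Lemma 3, we can recognize a broken one and compute a solution of $I$ from it. □

## 6. CONCLUSION AND REMARKS

For circuits, the fixed point property of a polyhedron is as general a reason for the existence of a solution as any other. Totality of $R$ enters the construction only in $(\mathbf A_1)$. It makes $g$ nontrivial, which keeps two Nielsen classes apart, which gives $D$ the fixed point property.

Counting evaluations cannot detect this hardness. With unlimited computation, the bisection scheme of [5] solves every total problem $\mathbf{FIX}_D$ with $O(n^{d-1})$ evaluations. Keep a box of the grid whose known boundary values force a solution inside it, whatever the interior values are. Evaluate the map on a hyperplane halving its longest side. One half must again force a solution, since otherwise two fillings without solutions could be joined. On a cube, [5] chooses the half by computing a parity. Our construction shows that on other domains, the reason why a solution is forced can be the totality of an arbitrary search problem.

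Theorem 1 gives a reduction in one direction only, and we do not claim that $\mathbf{FIX}_D$ reduces back to $R$. The domain is built from the code of $R$, so the proof does not treat $R$ as a black box. The hard maps have exponentially large Lipschitz constants, and the domains have infinite fundamental groups. We have not tried to minimize the dimension. It would be interesting to find the least dimension in which Theorem 1 holds, and to determine which subclasses of TFNP arise from simply connected domains.

## 7. REFERENCES

[1] S. Aanderaa and D. E. Cohen. Modular machines, the word problem for finitely presented groups and Collins' theorem. In *Word Problems II*. North-Holland, 1980.

[2] J. Aisenberg, M. L. Bonet, and S. Buss. 2-D Tucker is PPA complete. *J. Comput. Syst. Sci.*, 108, 2020.

[3] G. Baumslag, E. Dyer, and A. Heller. The topology of discrete groups. *J. Pure Appl. Algebra*, 16, 1980.

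[4] K. S. Brown. *Cohomology of Groups*. Springer, 1982.

[5] X. Chen and X. Deng. On algorithms for discrete and approximate Brouwer fixed points. In *STOC 2005*.

[6] X. Chen and X. Deng. On the complexity of 2D discrete fixed point problem. *Theoret. Comput. Sci.*, 410, 2009.

[7] C. Costoya and A. Viruel. Every finite group is the group of self-homotopy equivalences of an elliptic space. *Acta Math.*, 213, 2014.

[8] X. Deng, J. R. Edmonds, Z. Feng, Z. Liu, Q. Qi, and Z. Xu. Understanding PPA-completeness. *J. Comput. Syst. Sci.*, 115, 2021.

[9] E. Dyer and A. T. Vasquez. Some small aspherical spaces. *J. Austral. Math. Soc.*, 16, 1973.

[10] E. Fadell and S. Husseini. Fixed point theory for non-simply-connected manifolds. *Topology*, 20, 1981.

[11] A. Filos-Ratsikas, A. Hollender, K. Sotiraki, and M. Zampetakis. A topological characterization of modulo-$p$ arguments and implications for necklace splitting. In *SODA 2021*.

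[12] R. Geoghegan. Nielsen fixed point theory. In *Handbook of Geometric Topology*. North-Holland, 2002.

[13] P. W. Goldberg and A. Hollender. The hairy ball problem is PPAD-complete. *J. Comput. Syst. Sci.*, 122, 2021.

[14] P. W. Goldberg and C. H. Papadimitriou. Towards a unified complexity theory of total functions. *J. Comput. Syst. Sci.*, 94, 2018.

[15] M. Grigni. A Sperner lemma complete for PPA. *Inform. Process. Lett.*, 77, 2001.

[16] P. J. Hilton. On the homotopy groups of the union of spheres. *J. London Math. Soc.*, 30, 1955.

[17] M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 5, 1989.

[18] B. Jiang. On the least number of fixed points. *Amer. J. Math.*, 102, 1980.

[19] B. Jiang. *Lectures on Nielsen Fixed Point Theory*. Contemporary Mathematics 14. AMS, 1983.

[20] A. Kontogiannis, I. Panageas, V. Pollatos, and J. Yan. Finding a positive index Nash equilibrium is PPADS-complete. arXiv:2609.23879, 2026.

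[21] I. J. Leary. A metric Kan–Thurston theorem. *J. Topology*, 6, 2013.

[22] R. C. Lyndon and P. E. Schupp. *Combinatorial Group Theory*. Springer, 1977.

[23] C. R. F. Maunder. A short proof of a theorem of Kan and Thurston. *Bull. London Math. Soc.*, 13, 1981.

[24] N. Megiddo and C. H. Papadimitriou. On total functions, existence theorems and computational complexity. *Theoret. Comput. Sci.*, 81, 1991.

[25] C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. Syst. Sci.*, 48, 1994.

[26] P. Pudlák. On the complexity of finding falsifying assignments for Herbrand disjunctions. *Arch. Math. Logic*, 54, 2015.

[27] P. Scott and T. Wall. Topological methods in group theory. In *Homological Group Theory*. Cambridge University Press, 1979.

[28] N. Thapen. How to fit large complexity classes into TFNP. arXiv:2412.09984, 2024.
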